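# Positive value and global univalence: nonlinear Z-transformations on smooth and polyhedral cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ be a proper cone in a finite dimensional real inner product space $V$. Let $F:V\to V$ be a $C^1$ map whose derivative at every point is a **Z**-transformation on $K$ with positive game-theoretic value. Suppose $K$ is a finite product of smooth cones and polyhedral cones. We prove, with no growth condition on $F$, that $F$ is injective, that its inverse preserves order, and that $F+tI$ is a diffeomorphism of $V$ for every $t>0$. If also $F(0)=0$, every solution of $\dot x+F(x)=0$ that exists for all positive time tends to the origin. For an arbitrary proper cone, including the semidefinite cone, we obtain these conclusions when $F'$ is bounded, or when $F$ is a linear **Z**-transformation minus an order-preserving polynomial map. Discrete-time counterparts are given.

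*MSC:* 26B10, 34C12, 34D23, 91A05

*Keywords:* Proper cone, Value, **Z**-transformation, Global univalence, Markus–Yamabe problem, Monotone system

## 1. Introduction

We study what the sign of the value of a game says about a nonlinear map. Consider first a **Z**-matrix $A$, that is, a square matrix with nonpositive off-diagonal entries. By a theorem of Raghavan [14], the matrix game $A$ has positive value exactly when $A$ is positive stable, and exactly when $A$ is a **P**-matrix. The **P**-property carries this to nonlinear maps. Gale and Nikaido [5] proved that a differentiable map on a rectangle is injective if all its Jacobians are **P**-matrices. If these Jacobians are also **Z**-matrices, then

$$F(x)\le F(y)\quad\Rightarrow\quad x\le y. \tag{1}$$

Such maps belong to the theory of M-functions [15].

Gowda and Ravindran [6] defined the value $v(L)$ of a linear transformation $L$ relative to a self-dual cone. Building on [7], they showed that a **Z**-transformation has positive value exactly when it is positive stable. It then satisfies (1) for the cone order. This gives a game-theoretic reading of the stability theorems of Lyapunov and Stein. They also asked whether positive value implies the **P**-property on a Euclidean Jordan algebra.

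We go directly to the global conclusions that the **P**-property provides on the orthant. Call a $C^1$ map $F:V\to V$ an **M**-*map* on a proper cone $K$ if

$$F'(x)\ \text{is a }\mathbf Z\text{-transformation on }K\ \text{ and }\ v(F'(x))>0\qquad\text{for all }x\in V.$$

Is an **M**-map injective? If $F(0)=0$, does the origin attract the solutions of $\dot x+F(x)=0$?

Without the **Z**-property, the second question is the problem of Markus and Yamabe [11], and the first is known as its weak form. The Markus–Yamabe problem has a negative answer for polynomial maps in dimension three, in continuous and in discrete time [3]. Periodic orbits can occur when $F'$ is bounded [1] and when $F$ is polynomial [2]. Injectivity is known when $F'$ is bounded [4]. For monotone systems, the standard global convergence theorems [8,9] assume bounded orbits and a unique equilibrium. Here both have to be proved.

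The argument of Gale and Nikaido fixes some coordinates and passes to a principal submatrix. This step is unavailable on a curved cone. For instance, a positive stable matrix $A$ can have a negative diagonal entry, so a principal subtransformation of $X\mapsto AX+XA^T$ can have negative value. Moreover, on the Lorentz cone, (1) does not follow from the hypothesis on any bounded set fixed in advance (Example 1).

Our method is to follow the curves that move in the direction of the first player's optimal strategy in the game $F'(x)+tI$, and to analyze how they can leave every bounded set. It neither uses nor decides the **P**-property.

Call $K$ *admissible* if it is a finite product of proper cones, each of which is smooth or polyhedral. This includes products of Lorentz cones, $\ell_p$-cones and orthants. In the sense of Baire category, most proper cones are smooth [10]. The main results are as follows.

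- If $K$ is admissible, every **M**-map satisfies (1), and $F+tI$ is a diffeomorphism of $V$ for each $t>0$ (Theorem 6). No growth condition and no positive lower bound on the value is assumed. The central case is that of a smooth cone (Theorem 4).
- If $K$ is admissible and $F$ is an **M**-map with $F(0)=0$, every solution of $\dot x+F(x)=0$ either tends to $0$ or blows up in finite time (Theorem 9). Blow-up can occur (Example 2), but not when the real parts of the eigenvalues of $F'$ are bounded away from zero.
- On every proper cone, the univalence conclusions hold for two classes of **M**-maps: those with bounded derivative, and those of the form $L-T$ with $L$ a **Z**-transformation and $T$ an order-preserving polynomial map. For these, a zero of $F$ is globally asymptotically stable (Theorem 7, Proposition 1 and Theorem 9).
- Let $T$ be an order-preserving $C^1$ map with $T(0)=0$ whose derivative is everywhere Schur stable. All its orbits tend to $0$ if $K$ is admissible, or $T$ is polynomial, or $T'$ is bounded (Theorem 8).

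We do not settle the case of a general $C^1$ map on the semidefinite cone of order three or more.

Section 2 fixes notation. Section 3 reduces univalence to a property of certain curves. Sections 4 and 5 verify this property on admissible cones, and Section 6 treats arbitrary cones. The stability results are in Section 7 and the examples in Section 8.

## 2. Preliminaries

### 2.1. Proper cones

Throughout, $K$ is a *proper cone* in $V$: it is closed, convex and pointed, with nonempty interior $K^\circ$. Its dual is $K^*$, and we write $\varphi(x)$ for $\langle x,\varphi\rangle$. We write $x\le y$ when $y-x\in K$, and $x<y$ when $y-x\in K^\circ$. Order intervals are compact, and bounded increasing curves converge.

Fix $e\in K^\circ$ and put

$$\Delta^*:=\{\varphi\in K^*:\varphi(e)=1\},\qquad \lambda(x):=\min_{\varphi\in\Delta^*}\varphi(x)=\max\{r\in\mathbb R: x\ge re\}.$$

The set $\Delta^*$ is compact. The function $\lambda$ is Lipschitz, and it is positive on $K^\circ$, zero on $\partial K$, and negative off $K$.

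The cone $K$ is *smooth* if $\dim V\ge2$ and every nonzero $x\in\partial K$ is annihilated by exactly one $\varphi\in\Delta^*$.

### 2.2. The value of a Z-transformation

Fix $e^*$ in the interior of $K^*$ and let $\Delta:=\{x\in K:\langle x,e^*\rangle=1\}$. The *value* of a linear transformation $L$ is

$$v(L):=\max_{x\in\Delta}\min_{\varphi\in\Delta^*}\varphi(Lx)=\max_{x\in\Delta}\lambda(Lx).$$

For $K=K^*$ and $e=e^*$ this is the definition in [6]. The extension to proper cones is from [12]. We say that $L$ is a **Z**-*transformation* if

$$x\in K,\quad\varphi\in K^*,\quad\varphi(x)=0\quad\Rightarrow\quad\varphi(Lx)\le0 .$$

**Theorem 1.** *(See [7, Theorems 6 and 7] and [6, Theorem 6].) For a $\mathbf Z$-transformation $L$, the following are equivalent:*

*(1) $v(L)>0$.*

*(2) $Ld>0$ for some $d>0$.*

*(3) $L$ is invertible and $L^{-1}(K)\subseteq K$, hence also $L^{-1}(K^\circ)\subseteq K^\circ$.*

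*(4) All eigenvalues of $L$ have positive real part.*

If $\Lambda(K)\subseteq K$, then $I-\Lambda$ is a **Z**-transformation and the spectral radius $\rho(\Lambda)$ is an eigenvalue of $\Lambda$. So $v(I-\Lambda)>0$ exactly when $\rho(\Lambda)<1$.

### 2.3. M-maps

If $F$ is an **M**-map, then so are

$$F_t:=F+tI\quad(t\ge0)\qquad\text{and}\qquad \check F(x):=-F(-x).$$

Every **M**-map is a local diffeomorphism. We call $F$ *resolvable* if $F_t$ is a bijection of $V$ for every $t>0$.

Part (a) of the next lemma is the familiar quasimonotonicity condition [8,17].

**Lemma 1.** *Let $G$ be an $\mathbf M$-map.*

*(a) If $x\le y$, $\varphi\in K^*$ and $\varphi(x)=\varphi(y)$, then $\varphi(G(y))\le\varphi(G(x))$.*

*(b) Let $w$ be a continuous curve on an interval, with $G(x)<G(w(s))$ for all $s$. If $x\le w(s)$ for one $s$, then $x<w(s)$ for all $s$.*

**Proof.** For (a), integrate the inequality $\varphi\big(G'(x+\theta(y-x))(y-x)\big)\le0$ over $0\le\theta\le1$. For (b), note that by (a) the continuous function $\lambda(w(s)-x)$ never vanishes. □

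## 3. Ascending curves; some general results

Let $G$ be an **M**-map and $a\in V$. By the inverse function theorem there is a unique maximal continuous curve $u:[0,S)\to V$, with $0<S\le\infty$, such that

$$u(0)=a,\qquad G(u(s))=G(a)+se .$$

We call $u$ the *ascending curve* of $G$ from $a$, and $S$ its *lifetime*. It is $C^1$, and $u'=G'(u)^{-1}e>0$. In the self-dual setting, Theorem 6 of [6] identifies $u'$ as the optimal strategy of the first player in the game $G'(u)$, divided by the value. Increasing paths of a similar kind are used on the orthant in [16].

Replacing $se$ by $-se$ defines *descending curves*. These are the negatives of the ascending curves of $\check G$.

For $\varphi\in K^*$ put

$$c_u(\varphi):=\lim_{s\to S}\varphi(u(s))\in(-\infty,\infty],\qquad \Phi(u):=\{\varphi\in K^*:c_u(\varphi)<\infty\}.$$

We say that $u$ is *cofinal* if $\Phi(u)=\{0\}$.

**Lemma 2.** *Let $u$ be an ascending curve of an $\mathbf M$-map $G$.*

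*(a) If $\varphi(z)<c_u(\varphi)$ for all $\varphi\in\Delta^*$, then $z<u(s)$ for all $s$ near $S$. In particular, a cofinal curve eventually exceeds every point.*

*(b) The curve $u$ is unbounded, and $K\cap\Phi(u)^\perp\ne\{0\}$. If $K$ is smooth, then $\Phi(u)\cap\Delta^*$ has at most one element.*

*(c) If $S=\infty$, then $u$ is cofinal.*

**Proof.** (a) The relatively open sets $\{\varphi\in\Delta^*:\varphi(z)<\varphi(u(s))\}$ increase with $s$ and cover the compact set $\Delta^*$.

(b) If $u$ were bounded, then $S$ would be finite and $u$ would converge. The inverse function theorem would then extend $u$, contradicting maximality. So $u$ is unbounded.

Take a cluster point $w$ of $(u(s)-a)/\|u(s)-a\|$ along a sequence with $\|u(s)\|\to\infty$. Then $w$ is a unit vector in $K\cap\Phi(u)^\perp$. The last assertion follows from the definition of smoothness.

(c) Put $\theta(s):=\lambda(u(s))$ and choose $\varphi_s\in\Delta^*$ with $\varphi_s(u(s))=\theta(s)$. Since $\theta(s)e\le u(s)$, Lemma 1(a) gives

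$$\varphi_s\big(G(\theta(s)e)\big)\ge\varphi_s(G(a))+s .$$

So the increasing function $\theta$ is unbounded. □

The next lemma compares two members of the family $F_t$.

**Lemma 3.** *Let $F$ be an $\mathbf M$-map, $t>0$ and $r:=t/2$. Let $u$ be an ascending curve of $F_t$ with finite lifetime $S$, and put $q:=F_t(u(0))+Se$. Suppose $b\in V$ satisfies*

$$\varphi(F_r(b))>\varphi(q)-r\,c_u(\varphi)\qquad\text{for all }\varphi\in\Phi(u)\cap\Delta^*. \tag{2}$$

*Then some point of $u$ lies below no point of the ascending curve of $F_r$ from $b$.*

**Proof.** Apply Lemma 2(a) to $z=(q-F_r(b))/r$. For $s$ near $S$ it gives

$$F_r(u(s))\le q-ru(s)<F_r(b).$$

Let $w$ be the ascending curve of $F_r$ from $b$. For these $s$, we have $F_r(u(s))<F_r(w(s'))$ for every $s'$. If each $u(s)$ lay below some point of $w$, Lemma 1(b) would give $u(s)<w(0)=b$ for all $s$ near $S$. Then $u$ would be bounded, contrary to Lemma 2(b). □

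**Theorem 2.** *A resolvable $\mathbf M$-map $F$ satisfies (1). In particular, it is injective.*

**Proof.** For $t>0$, the map $F_t^{-1}$ is $C^1$ on $V$ and its derivative maps $K$ into $K$. Hence it preserves order.

Suppose $F(x)\le F(y)$, and let $u$ be the ascending curve of $F$ from $y$. For fixed $s>0$ we have $F(x)<F(u(s))$, so $F_t(x)<F_t(u(s))$ for small $t>0$. Thus $x\le u(s)$. Now let $s\to0$. □

**Theorem 3.** *Let $F$ be an $\mathbf M$-map. Suppose that for every $t>0$, all ascending curves of $F_t$ and of $\check F_t$ are cofinal. Then $F$ is resolvable.*

**Proof.** We first show that $F_t$ satisfies (1) for every $t>0$. Let $F_t(x)\le F_t(y)$, and let $u$ be the ascending curve of $F_t$ from $y$. Then $F_t(x)<F_t(u(s))$ for $s>0$, and $x\le u(s)$ for $s$ near $S$. By Lemma 1(b), $x<u(s)$ for all $s>0$. Hence $x\le y$.

Next, every ascending curve $u$ of $F_t$ has infinite lifetime. Otherwise $F_t(u(s))$ is bounded, and cofinality gives

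$$F_{t/2}(u(s))=F_t(u(s))-\tfrac t2u(s)\le F_{t/2}(0)$$

for $s$ near $S$. By the first step $u(s)\le0$ for these $s$, which contradicts cofinality.

The same applies to $\check F_t$, so the range of $F_t$ contains the line $F_t(0)+\mathbb Re$. Every bounded set lies between two points of this line. By (1) for $F_t$, its preimage is bounded. So the range of $F_t$ is closed. It is also open, and therefore equals $V$. Injectivity follows from (1). □

## 4. Smooth cones

In this section $K$ is smooth. We first show that a curve which is not cofinal yields an inequality on an entire hyperplane.

**Lemma 4.** *Let $u$ be the ascending curve of an $\mathbf M$-map $G$ from $a$. Suppose $\varphi\in\Delta^*$ and $c:=c_u(\varphi)<\infty$. Then $S<\infty$ and*

$$\varphi(G(z))\ge\varphi(G(a))+S\qquad\text{whenever }\varphi(z)=c .$$

*Likewise, if $\varphi$ has a finite limit $d$ along the descending curve from $a$, with lifetime $S$, then $\varphi(G(z))\le\varphi(G(a))-S$ whenever $\varphi(z)=d$.*

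**Proof.** By Lemma 2, $S<\infty$ and $\Phi(u)\cap\Delta^*=\{\varphi\}$.

Let $\varphi(z)=c$ and put $\theta(s):=\lambda(u(s)-z)$. Then $\theta(s)\le\varphi(u(s))-c\le0$. Lemma 2(a), applied to $z-\delta e$ for each $\delta>0$, shows that $\theta(s)\to0$ as $s\to S$.

Choose $\varphi_s\in\Delta^*$ with $\varphi_s(u(s)-z)=\theta(s)$. For $s'\le s$,

$$\varphi_s(u(s'))\le\varphi_s(u(s))\le\varphi_s(z).$$

So every cluster point of $\varphi_s$ as $s\to S$ belongs to $\Phi(u)$. Hence $\varphi_s\to\varphi$.

Since $z+\theta(s)e\le u(s)$, with equality under $\varphi_s$, Lemma 1(a) gives

$$\varphi_s\big(G(z+\theta(s)e)\big)\ge\varphi_s(G(a))+s .$$

Let $s\to S$. The second assertion is the first one applied to $\check G$. □

Descending curves now spread such an inequality over a half-space. This step takes the place of the passage to principal submatrices.

**Lemma 5.** *Let $G$ be an $\mathbf M$-map and $\varphi\in\Delta^*$. If $\varphi(G(z))\ge\alpha$ whenever $\varphi(z)=c$, then $\varphi(G(z))\ge\alpha$ whenever $\varphi(z)\ge c$.*

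**Proof.** Define

$$h(d):=\sup\{\varphi(G(z)):\varphi(z)=d\}=\sup_{w\perp\varphi}\varphi(G(w+de))\in(-\infty,\infty].$$

As a supremum of continuous functions, $h$ is lower semicontinuous. We claim that

$$\varphi(b)\ge c,\quad\varphi(G(b))<\alpha\quad\Rightarrow\quad h(d)<\varphi(G(b))\ \text{ for some }d\in[c,\varphi(b)]. \tag{3}$$

Indeed, $\varphi\circ G<\alpha$ along the descending curve from $b$. So this curve never meets the hyperplane $\varphi=c$, and along it $\varphi$ decreases to a limit $d\ge c$. Lemma 4 gives $h(d)\le\varphi(G(b))-S$, which proves (3).

Suppose some $b$ satisfies the premise of (3). Let $d_0$ minimize $h$ on $[c,\varphi(b)]$. By (3), $h(d_0)<\alpha$. The point $d_0e$ then also satisfies the premise, because $\varphi(G(d_0e))\le h(d_0)$. So there is $d\in[c,d_0]$ with $h(d)<h(d_0)$, a contradiction. □

**Theorem 4.** *Every $\mathbf M$-map on a smooth cone is resolvable.*

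**Proof.** Since $\check F$ is an **M**-map whenever $F$ is, Theorem 3 reduces the proof to showing that the ascending curves of $F_t$, $t>0$, are cofinal.

Suppose $u$ is one that is not. Then $S<\infty$ and $\Phi(u)\cap\Delta^*$ consists of a single element $\varphi$. Put

$$c:=c_u(\varphi),\qquad q:=F_t(u(0))+Se,\qquad r:=t/2 .$$

Lemma 4, applied to $F_t$, gives $\varphi(F(z))\ge\varphi(q)-tc$ when $\varphi(z)=c$. By Lemma 5, applied to $F$, the same inequality holds when $\varphi(z)\ge c$. Therefore

$$\varphi(F_r(z))\ge\varphi(q)-rc+r\,(\varphi(z)-c)\qquad\text{whenever }\varphi(z)\ge c. \tag{4}$$

Take $b$ with $\varphi(b)>c$. By (4), $b$ satisfies (2). Let $w$ be the ascending curve of $F_r$ from $b$. We show that every point of $u$ lies below a point of $w$, which contradicts Lemma 3.

This is clear if $w$ is cofinal. Otherwise $w$ has finite lifetime, so $F_r$ is bounded along $w$. By (4), so is $\varphi$. Lemma 2(b) now gives $\Phi(w)\cap\Delta^*=\{\varphi\}$. Since $c_w(\varphi)>c\ge\varphi(u(s))$, Lemma 2(a) places each $u(s)$ below a point of $w$. □

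## 5. Polyhedral cones and product cones

Let $K=\{x:\varphi_j(x)\ge0,\ j=1,\dots,m\}$ with $\varphi_j\in\Delta^*$. In Lemma 6 and Theorem 5 we write $x_j:=\varphi_j(x)$, so that $\lambda(x)=\min_jx_j$. These numbers are not independent coordinates when $m>\dim V$. Even so, a limit at infinity can be replaced by a point of $V$.

**Lemma 6.** *Let $G$ be an $\mathbf M$-map and $J\subseteq\{1,\dots,m\}$. Let $(z^k)$ be a sequence with $z^k_j\to c_j\in\mathbb R$ for $j\in J$ and $z^k_j\to\infty$ for $j\notin J$. For every $R$ there is $z\in V$ such that $z_j\ge R$ for $j\notin J$, and*

$$z_j=c_j,\qquad G(z)_j\ge\limsup_k G(z^k)_j\qquad(j\in J).$$

**Proof.** Let $N:=\{x:x_j=0\text{ for all }j\in J\}$. Write $z^k=p^k+n^k$ with $p^k\perp N$ and $n^k\in N$. The map $x\mapsto(x_j)_{j\in J}$ is injective on $N^\perp$, so $p^k$ converges to some $p$. Consequently $n^k_j\to\infty$ for $j\notin J$.

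Fix $l$ so large that $z:=p+n^l$ has $z_j\ge R$ for $j\notin J$. For large $k$ we have $p^k+n^l\le z^k$, with equality under $\varphi_j$ for $j\in J$. By Lemma 1(a), $G(p^k+n^l)_j\ge G(z^k)_j$ for $j\in J$. Let $k\to\infty$. □

**Theorem 5.** *Every $\mathbf M$-map on a polyhedral cone is resolvable.*

**Proof.** We first show that every **M**-map $G$ satisfies (1). Suppose $G(x)\le G(y)$ but $x\not\le y$. Moving $y$ slightly along its ascending curve, we may assume $G(x)<G(y)$. Let $\Omega$ be the set of $z\ge y$ such that $\lambda(z-x)\le0$ and

$$z_j\ge x_j+1\quad\text{or}\quad G(z)_j\ge G(y)_j\qquad\text{for each }j.$$

Then $y\in\Omega$. Put $\mu:=\sup_{z\in\Omega}\lambda(z-x)\le0$, and take a maximizing sequence along which each $z^k_j$ converges in $(-\infty,\infty]$. Lemma 6, with $R\ge\max_j\max(x_j+1,y_j)$, produces $z\in\Omega$ with $\lambda(z-x)=\mu$.

If $\mu<0$, the ascending curve from $z$ stays in $\Omega$ for a short time and strictly increases $\lambda(\,\cdot-x)$. This is impossible. If $\mu=0$, then $x\le z$ and $z_j=x_j$ for some $j$. Lemma 1(a) gives $G(z)_j\le G(x)_j<G(y)_j$, contradicting $z\in\Omega$. So $G$ satisfies (1).

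Now suppose $u$ is an ascending curve of $F_t$, $t>0$, with finite lifetime $S$. Put $r:=t/2$, and let $J$ be the set of $j$ for which $u(s)_j$ is bounded. As $s\to S$, the number

$$F_r(u(s))_j=F_t(u(0))_j+s-ru(s)_j$$

converges for $j\in J$ and tends to $-\infty$ for $j\notin J$. Lemma 6 gives $z$ with $F_r(z)_j\ge\lim_sF_r(u(s))_j$ for $j\in J$.

Let $b\ne z$ lie on the ascending curve of $F_r$ from $z$. Then $F_r(u(s))\le F_r(b)$ for $s$ near $S$, so $u(s)\le b$ by the first part. This contradicts Lemma 2(b). So all lifetimes are infinite, for $\check F_t$ as well as $F_t$. Lemma 2(c) and Theorem 3 complete the proof. □

We pass to products by elimination. The linear fact behind this is that positive value passes to Schur complements; compare [6, Theorem 10].

**Theorem 6.** *Let $K$ be admissible and let $F$ be an $\mathbf M$-map on $K$. Then:*

*(i) $F+tI$ is a $C^1$ diffeomorphism of $V$ for every $t>0$.*

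*(ii) $F(x)\le F(y)$ implies $x\le y$. In particular, $F$ is injective.*

*(iii) If the eigenvalues of all $F'(x)$ have real part at least some fixed $\delta>0$, then $F$ is a diffeomorphism of $V$.*

**Proof.** (i) By Theorems 4 and 5 and induction, we may assume that $K=K_1\times K_2$ and that all **M**-maps on $K_1$ and on $K_2$ are resolvable. Write $F=(F^1,F^2)$ and, at a given point,

$$F'=\begin{bmatrix}A&B\\C&D\end{bmatrix}.$$

The **Z**-property of $F'$ shows that $A$ and $D$ are **Z**-transformations, that $-B(K_2)\subseteq K_1$, and that $-C(K_1)\subseteq K_2$. Choose $d=(d_1,d_2)>0$ with $F'd>0$. Then $Ad_1>-Bd_2\ge0$. So $F^1(\cdot,x_2)$ is an **M**-map on $K_1$ for each $x_2$.

Fix $t>0$ and $(q_1,q_2)\in V$. The equation $F^1(x_1,x_2)+tx_1=q_1$ has a unique solution $x_1=g(x_2)$, and $g$ is $C^1$ by the implicit function theorem. The map $H(x_2):=F^2(g(x_2),x_2)$ has derivative

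$$H'=D-C(A+tI)^{-1}B .$$

This is a **Z**-transformation, since $C(A+tI)^{-1}B$ maps $K_2$ into itself. From $(A+tI)d_1+Bd_2>0$ we get $d_1\ge-(A+tI)^{-1}Bd_2$. Hence

$$H'd_2\ge Dd_2+Cd_1>0 .$$

So $H$ is an **M**-map on $K_2$, and $H(x_2)+tx_2=q_2$ has exactly one solution. Thus $F_t$ is bijective.

Item (ii) follows from Theorem 2. For (iii), apply (i) to the **M**-map $F-\frac\delta2I$ with $t=\delta/2$. □

For a local diffeomorphism with **Z**-derivatives, one game is enough to decide the matter.

**Corollary 1.** *Let $K$ be admissible. Let $F:V\to V$ be $C^1$, with $F'(x)$ an invertible $\mathbf Z$-transformation for every $x$. Then the following are equivalent:*

*(a) $v(F'(x))>0$ for one $x$.*

*(b) $v(F'(x))>0$ for all $x$.*

*(c) $F$ satisfies (1).*

**Proof.** The set $\{x:v(F'(x))>0\}$ is open by item (2) of Theorem 1 and closed by item (3). So (a) and (b) are equivalent. Theorem 6 shows that (b) implies (c). Under (c), each local inverse of $F$ preserves order, so $F'(x)^{-1}(K)\subseteq K$. This gives (b). □

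## 6. Two classes of maps on arbitrary cones

In this section $K$ is any proper cone. On the semidefinite cone, the next theorem applies to **M**-maps of the forms $AX+XA^T-T(X)$ and $X-T(X)$, with $T$ an order-preserving polynomial map.

**Theorem 7.** *Let $F=L-T$ be an $\mathbf M$-map, where $L$ is a $\mathbf Z$-transformation and $T:V\to V$ is an order-preserving polynomial map. Then $F_t$ is bijective for every $t\ge0$, and $F$ satisfies (1).*

**Proof.** In Steps 1–3 we take $L=I$, so that $\rho(T'(x))<1$ for all $x$. We prove that $F$ is resolvable, by induction on $\dim V$.

*Step 1: a quotient.* Consider the nonzero sets $E=K\cap\Gamma^\perp$, with $\Gamma\subseteq K^*$, such that $T'(x)E\subseteq E$ for all $x$. The cone $K$ is one of them. Choose $E$ of least dimension, and put

$$\Psi:=K^*\cap E^\perp,\qquad W:=\operatorname{span}\Psi .$$

Then $E=K\cap\Psi^\perp$ and $W\ne V$. Let $\pi$ be the orthogonal projection onto $W$.

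Each $T'(x)^T$ maps $\Psi$ into itself. Hence $\pi T(x)=\bar T(\pi x)$ for a polynomial map $\bar T$ of $W$. This map preserves the order of the proper cone

$$\bar K:=\{x\in W:\varphi(x)\ge0\text{ for all }\varphi\in\Psi\}.$$

The eigenvalues of $\bar T'(\pi x)$ are among those of $T'(x)$, so $\bar F:=I-\bar T$ is an **M**-map on $\bar K$. By induction, for each $t>0$ the map $\bar F_t$ is a homeomorphism of $W$ with order-preserving inverse. (If $W=\{0\}$, this is trivial.) Also $\pi F_t=\bar F_t\pi$.

*Step 2: if $t>0$ and $u$ is an ascending curve of $F_t$ with finite lifetime, then $\Phi(u)=\Psi$.* By Step 1, $\pi u$ is bounded, so $\Psi\subseteq\Phi(u)$. By Lemma 2(b), $E':=K\cap\Phi(u)^\perp$ is therefore a nonzero face of $K$ contained in $E$.

Take $\varphi\in\Phi(u)$, $p\in E'$ and $z<u(0)$. For each $\theta\ge0$, Lemma 2(a) gives an $s$ with $z+\theta p<u(s)$. Hence

$$\varphi(T(z+\theta p))\le\sup_s\varphi(T(u(s)))=\sup_s\varphi\big((1+t)u(s)-F_t(u(s))\big)<\infty .$$

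The left side is a nondecreasing polynomial in $\theta$, so it is constant. Thus $\varphi(T'(z)p)=0$ for $z$ in an open set, and hence for all $z$. This says that $T'(z)E'\subseteq E'$ for all $z$.

By minimality, the faces $E'\subseteq E$ have the same dimension, so $E'=E$. Therefore $\Phi(u)\subseteq\Psi$.

*Step 3: all lifetimes are infinite.* Suppose $u$ is as in Step 2. Define $q$ and $r$ as in Lemma 3, and put $\bar c:=\lim_s\pi u(s)$. Since $\bar F_r$ is onto, there is $b\in W$ such that $\bar F_r(b)$ strictly exceeds both $\bar F_r(\bar c)$ and $\pi q-r\bar c$ in the order of $\bar K$. (Take $b=0$ if $W=\{0\}$.) Then $b$ satisfies (2), and $\varphi(b)\ge c_u(\varphi)$ for all $\varphi\in\Psi$.

Let $w$ be the ascending curve of $F_r$ from $b$. By Lemma 2(c) and Step 2, $\Phi(w)$ is $\{0\}$ or $\Psi$. In either case Lemma 2(a) places each point of $u$ below a point of $w$. This contradicts Lemma 3.

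The same argument applies to $\check F$. By Lemma 2(c) and Theorem 3, $F$ is resolvable.

*Step 4: general $L$.* Fix $t\ge0$. For each $x$ there is $d>0$ with

$$(L+tI)d>T'(x)d\ge0 .$$

By Theorem 1, $\tilde T:=(L+tI)^{-1}T$ is an order-preserving polynomial map. Also $d>\tilde T'(x)d$, so $\rho(\tilde T'(x))<1$.

The coefficients of the characteristic polynomial of $\tilde T'(x)$ are thus bounded polynomials in $x$, and so are constant. Hence there is $\delta>0$ with $\rho\big((1+\delta)\tilde T'(x)\big)<1$ for all $x$. By Steps 1–3, the map

$$\big(I-(1+\delta)\tilde T\big)+\delta I=(1+\delta)(I-\tilde T)$$

is bijective. So is $F_t=(L+tI)(I-\tilde T)$. Theorem 2 gives (1). □

The second class is handled by a standard argument; compare [4].

**Proposition 1.** *An $\mathbf M$-map with bounded derivative is resolvable.*

**Proof.** For $t>0$, the derivative $F_t'(x)$ is bounded and $|\det F_t'(x)|\ge t^{\dim V}$. So $F_t'(x)^{-1}$ is bounded. By Hadamard's theorem [13, Section 5.3], a $C^1$ map of $V$ whose derivative has a uniformly bounded inverse is a homeomorphism of $V$. □

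## 7. Global stability

Throughout this section $F$ is a resolvable **M**-map with $F(0)=0$. The range of $F$ is open, so we can fix $\sigma>0$ and $y$ with $F(y)=2\sigma e$. By Theorem 2, $y\ge0$.

The map $F$ need not be onto, so we take upper bounds from $F_\varepsilon$ instead. For $0<\varepsilon\le1$, let $u_\varepsilon$ be the ascending curve of $F_\varepsilon$ from $y$. It has infinite lifetime and is cofinal.

If $x\not\le y$, the function $s\mapsto\lambda(u_\varepsilon(s)-x)$ is negative at $0$ and tends to $\infty$. On compact intervals it increases at a rate bounded away from zero. So it has a unique zero $s_\varepsilon(x)$, which is locally Lipschitz in $x$. The point $U_\varepsilon(x):=u_\varepsilon(s_\varepsilon(x))$ satisfies

$$U_\varepsilon(x)\ge0,\qquad U_\varepsilon(x)-x\in\partial K,\qquad F_\varepsilon(U_\varepsilon(x))\ge2\sigma e. \tag{5}$$

**Lemma 7.** *Let $\eta>0$. No sequence $(x_j)$ in $K$ has the following property: for all $j<N$ there is $U$ with $U-x_j\in\partial K$ and $x_i\le U-\eta e$ for $j<i\le N$.*

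**Proof.** Suppose there is one. Choose $\varphi\in\Delta^*$ annihilating $U-x_j$, and take a cluster point as $N\to\infty$. This gives $\varphi_j\in\Delta^*$ with

$$0\le\varphi_j(x_i)\le\varphi_j(x_j)-\eta\qquad(i>j).$$

The orthogonal projections of the $x_i$ onto the span of all the $\varphi_j$ are then bounded. Their mutual distances are bounded away from zero. This is impossible in finite dimension. □

**Theorem 8.** *Let $T:V\to V$ be an order-preserving $C^1$ map with $T(0)=0$ and $\rho(T'(x))<1$ for all $x$. Suppose $K$ is admissible, or $T$ is polynomial, or $T'$ is bounded. Then $T^j(x)\to0$ for every $x\in V$.*

**Proof.** The map $F=I-T$ is resolvable by Theorem 6, Theorem 7 or Proposition 1. By monotonicity and the reflection $T\mapsto\check T$, it suffices to treat $x\ge0$. Put $x_j:=T^j(x)$.

The sequence $T^j(y)$ decreases and is bounded below by $0$. Its limit is a zero of $F$, hence is $0$. So we are done if $x_j\le y$ for some $j$.

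Suppose this never happens. Given $j<N$, choose $\varepsilon\in(0,1]$ with $\varepsilon x_i\le\sigma e$ for $i\le N$. Put $U:=U_\varepsilon(x_j)$. If $x_i\le U$ and $i<N$, then (5) gives

$$(1+\varepsilon)x_{i+1}\le T(U)+\sigma e\le(1+\varepsilon)U-\sigma e .$$

By induction, $x_i\le U-\frac\sigma2e$ for $j<i\le N$. This contradicts Lemma 7. □

In continuous time we use the comparison theorem for quasimonotone systems [17], [8, Section 3]. Let $G$ be locally Lipschitz with the property in Lemma 1(a), and let $x,z$ be continuous, piecewise $C^1$ curves on $[\tau_0,\tau_1]$. Then

$$\dot x+G(x)\le\dot z+G(z),\quad x(\tau_0)\le z(\tau_0)\quad\Rightarrow\quad x\le z\ \text{ on }[\tau_0,\tau_1]. \tag{6}$$

**Theorem 9.** *Let $F$ be an $\mathbf M$-map on a proper cone $K$ with $F(0)=0$, and consider $\dot x+F(x)=0$.*

*(i) Under the hypotheses of Theorem 6(iii) or of Theorem 7, the origin is globally asymptotically stable.*

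*(ii) If $F'$ is bounded, the origin is globally asymptotically stable.*

*(iii) If $K$ is admissible, every solution defined on $[0,\infty)$ tends to $0$. In particular, there is no nonconstant periodic orbit.*

**Proof.** In each case $F$ is resolvable, and the origin is locally asymptotically stable by linearization.

Suppose $F(y^+)\ge0$. Then $y^+\ge0$ by Theorem 2. By (6), the solution from $y^+$ decreases and stays in $K$. So it tends to the only zero of $F$. The symmetric statement holds if $F(y^-)\le0$. Hence any solution that enters the order interval $[y^-,y^+]$ exists for all later time and tends to $0$.

(i) Here $F$ is onto. By (1), any initial point lies between $F^{-1}(-se)$ and $F^{-1}(se)$ for large $s$.

For (ii) and (iii), it suffices to show that a solution on $[0,\infty)$ satisfies $x(\tau)\le y$ for some $\tau$. That inequality then persists by (6), and the same argument for $\check F$ gives a lower bound. So we assume

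$$x(\tau)\not\le y\qquad\text{for all }\tau\ge0,$$

and derive a contradiction.

(ii) All solutions exist for all time. Replacing $x$ by a larger solution, we may assume $x(\tau)\ge0$. Choose $\ell>0$ with $F_\varepsilon'(z)e\le\ell e$ for all $z$ and all $\varepsilon\in(0,1]$. Put

$$\eta:=\frac{\sigma}{2\ell},\qquad h:=\frac{4\eta}{\sigma}.$$

Given $j<N$, choose $\varepsilon\in(0,1]$ with $\varepsilon x(\tau)\le\sigma e$ on $[0,Nh]$. Let $U:=U_\varepsilon(x(jh))$ and

$$z(\tau):=U-\min\{\sigma(\tau-jh)/4,\ \eta\}\,e\qquad(jh\le\tau\le Nh).$$

By (5),

$$\dot z+F_\varepsilon(z)\ge\big(-\tfrac\sigma4+2\sigma-\ell\eta\big)e\ge\sigma e\ge\varepsilon x=\dot x+F_\varepsilon(x).$$

By (6), $x(ih)\le U-\eta e$ for $j<i\le N$. This contradicts Lemma 7.

(iii) *A decreasing envelope.* For each integer $k\ge1$, choose $\varepsilon_k\in(0,1]$ with $\varepsilon_kx(\tau)\le\sigma e$ on $[0,k]$. Put $U_k(\tau):=U_{\varepsilon_k}(x(\tau))$. This is a Lipschitz curve on $[0,k]$.

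Say that $\varphi\in\Delta^*$ *touches at* $(k,\tau)$ if $\varphi(U_k(\tau))=\varphi(x(\tau))$. By (5), such a $\varphi$ always exists. By (5) and Lemma 1(a), it satisfies $\varphi(F_{\varepsilon_k}(x(\tau)))\ge2\sigma$. Therefore

$$\varphi(\dot x(\tau))\le-\sigma. \tag{7}$$

The function $\varphi(U_k-x)$ has a minimum at $\tau$. So, for almost every $\tau$, each touching $\varphi$ also satisfies $\varphi(\dot U_k(\tau))\le-\sigma$. Since $U_k$ moves along an increasing curve, it follows that $U_k$ is decreasing on $[0,k]$.

*Reduction to one factor.* Write $K=K_1\times\dots\times K_l$ with each factor smooth or polyhedral, and denote components by superscripts. Let $\Delta^*_i$ consist of the elements of $\Delta^*$ supported on the $i$th factor. The closed sets

$$E^i_k:=\{\tau\in[0,k]:U^i_k(\tau)-x^i(\tau)\in\partial K_i\},\qquad i=1,\dots,l,$$

cover $[0,k]$.

Pass to a diagonal subsequence in $k$ such that the following holds for each $i$ and each integer $m\ge0$. Either $U^i_k(m)$ is bounded, or its norm tends to infinity and its direction converges to a unit vector $w^i_m\in K_i$.

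We show that for each $i$ there is a constant $C_i$ with

$$\limsup_k\,\big|E^i_k\cap[0,M]\big|\le C_i\qquad\text{for all }M, \tag{8}$$

where $|\cdot|$ is Lebesgue measure. This gives $M\le\sum_iC_i$ for all $M$, the desired contradiction.

*Case 1: $U^i_k(m)$ is bounded for some $m$.* Choose $\psi\in K_i^*$ with $\psi-\varphi\in K_i^*$ for all $\varphi\in\Delta_i^*$. The function $\psi(U^i_k)$ is nonnegative and nonincreasing. Its derivative is at most $-\sigma$ almost everywhere on $E^i_k$. So

$$|E^i_k|\le m+\psi(U^i_k(m))/\sigma,$$

and (8) holds.

*Case 2: $\|U_k^i(m)\|\to\infty$ for every $m$.* Let $E$ be the set of $\tau$ that belong to $E^i_k$ for infinitely many $k$. For $\tau\in E$ and these $k$, choose $\varphi_k\in\Delta^*_i$ touching at $(k,\tau)$. If $K_i$ is polyhedral, choose it from a fixed finite set of defining functionals. Let $\varphi_\tau$ be a cluster point of $(\varphi_k)$.

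By (5), (7) and the monotonicity of $U_k$,

$$\varphi_\tau(\dot x(\tau))\le-\sigma,\qquad \varphi_\tau(x(\tau))\ge0,\qquad \varphi_\tau(x(\tau'))\le\varphi_\tau(x(\tau))\quad(\tau'\ge\tau). \tag{9}$$

Only finitely many functionals occur as $\varphi_\tau$. For polyhedral $K_i$ this holds by construction. For smooth $K_i$, the bounds

$$0\le\varphi_k(U_k(m))\le\varphi_k(x(\tau))\qquad(\tau\le m\le k)$$

give $\varphi_\tau(w^i_m)=0$ for all integers $m\ge\tau$. By smoothness, all the $\varphi_\tau$ then coincide.

Fix one of these functionals $\varphi$, and put

$$\mu(\tau):=\max\Big\{0,\ \sup_{\tau'\ge\tau}\varphi(x(\tau'))\Big\}.$$

This function is nonnegative and nonincreasing, and it is finite by (9). It dominates $\varphi\circ x$, with equality wherever $\varphi_\tau=\varphi$. At almost every such $\tau$ we therefore have $\mu'(\tau)=\varphi(\dot x(\tau))\le-\sigma$. So these $\tau$ lie in a set of measure at most $\mu(0)/\sigma$.

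Hence $|E|<\infty$. The reverse Fatou lemma on $[0,M]$ gives (8) with $C_i=|E|$. □

## 8. Two examples

On the orthant, (1) holds on any rectangle on which the hypothesis on $F'$ holds [5]. The first example shows that Theorem 6(ii) has no such local form.

**Example 1.** Let $K$ be the Lorentz cone in $\mathbb R^3$ and $e=(1,0,0)$. For $0<\theta<\pi/2$ put

$$p_\pm:=(1,\cos\theta,\pm\sin\theta)\in K,\qquad\varphi_\pm:=(1,-\cos\theta,\mp\sin\theta)\in K^* ,$$

so that $\varphi_\pm(p_\pm)=0$. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $N>0$ define $F:=I-T$, where

$$T(x):=N\chi(\varphi_+(x))\,p_++N\chi(\varphi_-(x)-2)\,p_- .$$

The map $T$ preserves order. On the slab $|x_3|\sin\theta<\frac12$ we have $|\varphi_+(x)-\varphi_-(x)|<1$, so at most one summand has nonzero derivative. There $T'(x)^2=0$, and $F'(x)$ is a **Z**-transformation with positive value. For small $\theta$, the slab contains any prescribed bounded set.

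However, if $2N(1-\cos\theta)>3$, then

$$F(3e)=3e-N(p_++p_-)<0=F(0),$$

although $3e>0$.

The second example shows that existence for all positive time must be assumed in Theorem 9(iii).

**Example 2.** On $[0,1)$ let $\psi:=\omega\sin\omega$, where $\omega(\tau):=\tau/(1-\tau)$. The functions

$$\xi_1(\tau):=\int_0^\tau \exp(\psi),\qquad \xi_2(\tau):=\int_0^\tau \exp(-\psi)$$

both map $[0,1)$ onto $[0,\infty)$. Define $P_1,P_2$ on $[0,\infty)$ by

$$P_1(\xi_1(\tau)):=\int_0^\tau(1+\dot\psi^2),\qquad P_2(\xi_2(\tau)):=P_1(\xi_1(\tau))+\psi(\tau).$$

Extend them linearly to $C^1$ functions on $\mathbb R$. Both have positive derivative and vanish at $0$.

With $g(x):=P_2(x_2)-P_1(x_1)$, put

$$F(x):=\big(1-\exp(g(x))+\tanh x_1-x_3,\ \ 1-\exp(-g(x))+\tanh x_2-x_3,\ \ x_3\big).$$

The Jacobian is a block triangular **Z**-matrix. Its leading $2\times2$ block has positive trace and determinant. So $F$ is an **M**-map on $\mathbb R^3_+$, and $F(0)=0$.

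The curve $z(\tau):=(\xi_1(\tau),\xi_2(\tau),6\exp(-\tau))$ has $g(z)=\psi$ and $z_3\ge2$ on $[0,1)$. Hence $\dot z+F(z)\le0$ there. By (6), the solution starting at $(0,0,6)$ dominates $z$, and so blows up no later than $\tau=1$.

## 9. Concluding remarks

For a linear **Z**-transformation, positive value gives an order-preserving inverse and a stable flow. On products of smooth and polyhedral cones, we have shown that the pointwise condition $v(F'(x))>0$ gives the first conclusion for nonlinear maps with **Z**-derivatives. When $F$ has a zero, it gives the second apart from finite-time blow-up.

On other cones, our results need a bounded derivative or the polynomial form of Theorem 7. By Theorem 3, the only obstacle to univalence in general is an ascending curve that is not cofinal. On the semidefinite cone of order at least three, such a curve could leave a face of $K^*$ of rank two or more bounded, and these faces vary continuously. Neither Lemma 5 nor Lemma 6 covers that situation. We leave it open.

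- **Conjecture.** *Every $\mathbf M$-map on a proper cone is resolvable.*
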